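# Federated Quantile Sketches as Rounding: A Short Proof of the Audit Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated fairness audit must compare the score laws of sensitive groups without pooling the scores. The manuscript *Federated Measurement of Demographic Disparities from Quantile Sketches* does so with $k$ quantiles per silo and group. Under density assumptions, it bounds the error by $O_{\mathbb P}(1/k+\sqrt{\log k/n_{\min}})$, where $n_{\min}$ is the smallest cell size. We give a short proof of a stronger statement. Sketching a distribution rounds its cdf to the nearest multiple of $1/k$, and the audited disparities are Lipschitz in the area between cdfs. For scores in $[0,1]$ and $p\in\{1,2\}$, the federated audit is therefore within $p/k$ of the pooled audit on every dataset. A variance computation then gives expected error $O(1/k+\sqrt{m/n})$ for $m$ groups and $n$ observations. No density is required, and the bound does not depend on the number or sizes of the silos. We also recover the ANOVA-style decomposition and bound the error of its estimated terms.

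## 1 Introduction

When scores are held by separate institutions, an auditor may see only a summary from each one. Anonymous (n.d.), hereafter *the source*, proposes a protocol for this setting. Silos report group counts and a grid of group quantiles. A server mixes the reported distributions and evaluates a Wasserstein disparity and a Cramér disparity.

The result that justifies the protocol is the source's Proposition 3.3, which establishes consistency and a rate for both estimates. We take this as its main theorem and ask how little is needed to prove it. The only statement that the source labels a theorem is an algebraic decomposition, its Theorem 4.1. We prove that as well, although its original proof is already short.

### 1.1 Why tracking individual quantiles is costly

The source compares each transmitted quantile with its population value and follows the error through the protocol. This requires three conversions.

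**From local cdfs to local quantiles.** A concentration inequality controls each empirical cdf. Inverting it requires a lower density bound and a trimmed range of levels.

**From local quantiles to mixture cdfs.** Moving the quantiles changes the reconstructed cdf. Controlling this change requires counting quantiles in short intervals, using an upper density bound.

**From mixture cdfs to mixture quantiles.** The server inverts again, which requires another lower density bound.

A separate quadrature argument handles the finite grid. These steps occupy Propositions 3.1, 3.4 and D.1 of the source and the lemmas of its Appendix B.

### 1.2 Sketching as rounding

The disparities are integrals, so they can be accurate even when some quantiles are not. It is enough to control the area between two cdfs, which is also the area between their quantile functions.

In terms of cdfs, the protocol rounds, averages, and rounds again. Without the two roundings it would return the pooled empirical cdf exactly. We therefore compare the federated audit with the pooled audit first. The silos disappear from the problem before any probability is used.

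### 1.3 Relation to prior work

The targets, protocol and decomposition come from the source. They also appear in a preprint of the same title (Charpentier et al., 2026), which remarks that the factor $\log k$ can be removed by a uniform quantile-process bound. We know of no proof of the guarantee outside these two texts.

Our ingredients are standard. The rounding bound is the source's Lemma B.4, used there for the centralized Cramér metric. Approximation by equally weighted atoms is studied by Xu & Berger (2019). The principle that combining summaries preserves relative rank error, while compressing them adds to it, is familiar from Greenwald & Khanna (2004) and Agarwal et al. (2013). Wen et al. (2026) use uniform cdf bounds for sketches in federated conformal prediction.

The area identity is classical (Vallender, 1974), as is its combination with a pointwise variance bound (Bobkov & Ledoux, 2019). Jiang et al. (2019) use the triangle inequality to prove consistency of the centralized disparity for $p=1$. Chizat et al. (2020) estimate squared transport costs on bounded sets without density assumptions. Our contribution is to combine these ideas so that the three conversions above become unnecessary. The main proof is self-contained apart from the quantile formula for $W_p$, which serves only to identify the target.

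### 1.4 Contributions

**A short proof at full strength.** Theorem 3.1 implies the source's Proposition 3.3, for both metrics and both values of $p$. It rests on one elementary lemma.

**Weaker assumptions and explicit constants.** Only boundedness of the scores is used. Table 1 lists the differences.

**Guarantees for the diagnostics.** The same argument controls the three estimated terms of the decomposition.

Table 1: **The two analyses of the same estimators.**

| | Source, Proposition 3.3 | Theorem 3.1 |
|---|---|---|
| Score laws | compact support, density bounds | compact support |
| Silos | fixed number, all cells growing | arbitrary |
| Sampling term | $\sqrt{\log k/n_{\min}}$ | $\sqrt{m/n}$ |
| Probability tools | DKW–Massart inequality, union bound | variance of a mean |

**Organization.** Section 2 defines the targets and proves their stability. Section 3 proves the guarantee. Section 4 treats the decomposition, and Section 5 discusses limitations. The appendices prove two supplementary propositions.

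## 2 Distributional fairness target

### 2.1 Data model and score laws

An individual has a score $Z$, a group $S$ in a set $\mathcal S$ of size $m$, and a silo $A\in[d]$. Put $\alpha_s=\mathbb P(S=s)>0$ and $\pi_{j|s}=\mathbb P(A=j\mid S=s)$. Let $F_s$ be the cdf of $Z$ given $S=s$, and let $F_{j,s}$ be its cdf given $A=j$ and $S=s$. Thus $F_s=\sum_j\pi_{j|s}F_{j,s}$.

The data are $(Z_i,S_i,A_i)_{i\le n}$, with cell counts $n_{j,s}$ and group counts $n_s$. The smallest positive cell count is $n_{\min}$. Write $\widehat\alpha_s=n_s/n$ and $\widehat\pi_{j|s}=n_{j,s}/n_s$. The empirical cdfs of the cells and of the pooled groups satisfy

$$\widehat F_s=\sum_j\widehat\pi_{j|s}\widehat F_{j,s}.\tag{1}$$

Empty cells and groups have weight zero and are omitted from empirical sums.

We assume that scores are bounded and normalize them to $[0,1]$. This loses nothing, since quantiles commute with increasing affine maps. For an interval of length $L$, the Wasserstein bounds below are multiplied by $L^p$ and the Cramér bounds by $L$. Throughout, $p\in\{1,2\}$ and $\|\cdot\|$ is the norm of $L^1(0,1)$.

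A cdf $F$ has quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Monotonicity and right-continuity of $F$ give

$$Q(u)\le x\iff u\le F(x).\tag{2}$$

For two laws on $[0,1]$, it follows that

$$\big|\mathbf 1\{Q(u)\le x\}-\mathbf 1\{Q'(u)\le x\}\big|=\big|\mathbf 1\{u\le F(x)\}-\mathbf 1\{u\le F'(x)\}\big|.$$

Integrate over the unit square, first in $x$ on the left and first in $u$ on the right. This gives the area identity

$$\|Q-Q'\|=\|F-F'\|.\tag{3}$$

### 2.2 Wasserstein and Cramér disparities

For a probability vector $a$ on $\mathcal S$, a vector $y\in[0,1]^{\mathcal S}$ and a center $z$, set

$$c(a,y,z)=\sum_s a_s|y_s-z|^p.$$

The minimum over $z\in\mathbb R$ is attained in $[0,1]$. For a family of cdfs $F=(F_s)_s$ with quantile functions $Q=(Q_s)_s$, define

$$U(a,F)=\int_0^1\min_z c\big(a,Q(u),z\big)\,du,\qquad H(a,F)=\int_0^1c\Big(a,F(x),\sum_sa_sF_s(x)\Big)\,dx.$$

The source's two targets are

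$$G_p=U(\alpha,F),\qquad H_p^\times=H(\alpha,F).$$

The second formula is its definition of the Cramér metric. It defines $G_p$ as $\inf_\nu\sum_s\alpha_sW_p(\nu_s,\nu)^p$, where $\nu_s$ has cdf $F_s$ and $W_p(\nu_s,\nu)^p=\int_0^1|Q_s-Q_\nu|^p$ (Santambrogio, 2015, Proposition 2.17). This infimum is at least $U(\alpha,F)$, by pointwise minimization. For equality, take as pointwise minimizer the weighted mean when $p=2$ and the smallest weighted median when $p=1$. Either is nondecreasing in $u$, so it agrees almost everywhere with a quantile function.

### 2.3 Stability of the disparities

**Lemma 2.1 (Stability in area).** *Let $a,a'$ be probability vectors and let $F,F'$ be families of cdfs of laws on $[0,1]$. Put*

$$e=\sum_sa'_s\|F'_s-F_s\|,\qquad\tau=\frac12\sum_s|a'_s-a_s|.$$

*Then*

$$|U(a',F')-U(a,F)|\le p(e+\tau),\qquad|H(a',F')-H(a,F)|\le2p(e+\tau).$$

*Proof.* For numbers $t_s\in[0,1]$,

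$$\Big|\sum_s(a'_s-a_s)t_s\Big|=\Big|\sum_s(a'_s-a_s)\big(t_s-\tfrac12\big)\Big|\le\tau.\tag{4}$$

On $[-1,1]$, the function $|t|^p$ is $p$-Lipschitz and takes values in $[0,1]$. Changing first the arguments and then the weights gives, for $z,z'\in[0,1]$,

$$|c(a',y',z')-c(a,y,z)|\le p\sum_sa'_s|y'_s-y_s|+p|z'-z|+\tau.\tag{5}$$

For $U$, take $y=Q(u)$, $y'=Q'(u)$ and $z'=z$. The bound does not depend on $z$, so it also bounds the difference of the minima. Integrating and using (3) gives $pe+\tau$.

For $H$, take $y=F(x)$ and $y'=F'(x)$, and let $z,z'$ be their means under $a,a'$. By (4), $|z'-z|\le\sum_sa'_s|y'_s-y_s|+\tau$. Integrating (5) gives $2pe+(p+1)\tau$. □

## 3 Federated audit from quantile sketches

### 3.1 One-shot protocol

We use the source's estimators unchanged. Let $u_\ell=(\ell-\frac12)/k$ for $\ell\in[k]$. For each group, silo $j$ sends $n_{j,s}$ and the quantiles $\widehat q_{j,s,\ell}$ of $\widehat F_{j,s}$ at the levels $u_\ell$. The server forms

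$$\widehat F_s^\times(x)=\sum_j\widehat\pi_{j|s}\,\frac1k\sum_{\ell=1}^k\mathbf 1\{\widehat q_{j,s,\ell}\le x\}$$

and computes the quantiles $\widehat q^\times_{s,\ell}$ of $\widehat F_s^\times$ at the same levels. It reports

$$\widehat G_{k,p}=\frac1k\sum_{\ell=1}^k\min_z\sum_s\widehat\alpha_s|\widehat q^\times_{s,\ell}-z|^p,\qquad\widehat H^\times_{k,p}=H(\widehat\alpha,\widehat F^\times).$$

### 3.2 Statistical guarantee

**Theorem 3.1 (Federated error bound).** *Let scores lie in $[0,1]$, and let $k,n\ge1$ and $p\in\{1,2\}$.*

1. *For every dataset and every assignment to silos,*
$$|\widehat G_{k,p}-U(\widehat\alpha,\widehat F)|\le\frac pk,\qquad|\widehat H^\times_{k,p}-H(\widehat\alpha,\widehat F)|\le\frac pk.$$

2. *If the pairs $(Z_i,S_i)$ are independent copies of $(Z,S)$, then*
$$\mathbb E|\widehat G_{k,p}-G_p|\le\frac pk+p\sqrt{\frac mn},\qquad\mathbb E|\widehat H^\times_{k,p}-H_p^\times|\le\frac pk+2p\sqrt{\frac mn}.$$

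*Proof.* **Sketching error.** For $t\in[0,1]$, let

$$r(t)=\frac1k\#\{\ell:u_\ell\le t\}=\frac{\lfloor kt+\frac12\rfloor}{k},\qquad\text{so that}\qquad|r(t)-t|\le\frac1{2k}.$$

By (2), if $F$ is any cdf, the law with mass $1/k$ at each of $Q(u_1),\dots,Q(u_k)$ has cdf $r\circ F$. The quantile function of this law equals $Q(u_\ell)$ on $(\frac{\ell-1}k,\frac\ell k)$. Applying this at the silos and at the server gives

$$\widehat F_s^\times=\sum_j\widehat\pi_{j|s}\,(r\circ\widehat F_{j,s}),\qquad\widehat G_{k,p}=U(\widehat\alpha,r\circ\widehat F^\times).$$

Comparison with (1) shows that, pointwise,

$$|\widehat F_s^\times-\widehat F_s|\le\frac1{2k},\qquad|r\circ\widehat F_s^\times-\widehat F_s|\le\frac1k.\tag{6}$$

Apply Lemma 2.1 with $\tau=0$, using $e\le1/k$ for $U$ and $e\le1/(2k)$ for $H$. This proves part 1.

**Sampling error.** Put

$$e_n=\sum_s\widehat\alpha_s\|\widehat F_s-F_s\|,\qquad\tau_n=\frac12\sum_s|\widehat\alpha_s-\alpha_s|,\qquad D_n=e_n+\tau_n.$$

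Part 1 and Lemma 2.1 give

$$|\widehat G_{k,p}-G_p|\le\frac pk+pD_n,\qquad|\widehat H^\times_{k,p}-H_p^\times|\le\frac pk+2pD_n.\tag{7}$$

For each $s$ and $x$,

$$\widehat\alpha_s\big(\widehat F_s(x)-F_s(x)\big)=\frac1n\sum_{i=1}^n\mathbf 1\{S_i=s\}\big(\mathbf 1\{Z_i\le x\}-F_s(x)\big).\tag{8}$$

The summands are independent and centered, with variance $\alpha_sF_s(x)(1-F_s(x))\le\alpha_s/4$. Likewise, $\frac12(\widehat\alpha_s-\alpha_s)$ is a mean of $n$ independent centered variables of variance at most $\alpha_s/4$. Each of these means has expected absolute value at most $\frac12\sqrt{\alpha_s/n}$. Integrating in $x$ and using $\sum_s\sqrt{\alpha_s}\le\sqrt m$, we obtain

$$\mathbb Ee_n\le\frac12\sqrt{\frac mn},\qquad\mathbb E\tau_n\le\frac12\sqrt{\frac mn}.\tag{9}$$

Taking expectations in (7) proves part 2. □

**Corollary 3.2 (The source's Proposition 3.3).** *Suppose that the observations are i.i.d. and that each group law has compact support. If $k=k(n)\to\infty$ as $n\to\infty$, then $\widehat G_{k,p}\to G_p$ and $\widehat H^\times_{k,p}\to H_p^\times$ in probability. Both errors are $O_{\mathbb P}(1/k+1/\sqrt n)$, and hence*

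$$O_{\mathbb P}\Big(\frac1k+\sqrt{\frac{\log k}{n_{\min}}}\Big).$$

*Proof.* The finitely many supports lie in one bounded interval. Rescale it and apply Markov's inequality to Theorem 3.1. For $k\ge3$, we have $1/n\le(\log k)/n_{\min}$. □

**Remark (Population discretization).** The proof of part 1 uses only the mixture identity (1), so it applies equally to population cdfs and weights. The source's finite-grid targets therefore satisfy $|G_{k,p}-G_p|\le p/k$ and $|H^\times_{k,p}-H^\times_p|\le p/k$. Since $r\circ r=r$, the case $d=1$ gives the two approximation bounds of its Proposition 3.1.

**Remark (The order $1/k$ is attained).** Take one silo and two groups of $2k$ individuals. Let one individual have score $1$ and all others score $0$. Every released quantile is $0$, so $\widehat G_{k,p}=0$, whereas $U(\widehat\alpha,\widehat F)=2^{-p}/(2k)$.

Inequality (7) is deterministic, and $D_n$ involves neither $k$ nor the silos. Other guarantees thus reduce to bounds on $D_n$. The next proposition gives a high-probability bound. It also covers designs with prescribed cell counts, since the source leaves its sampling design implicit.

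**Proposition 3.3 (Other sampling guarantees).**

1. *In the setting of Theorem 3.1(2), for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$D_n\le\sqrt{\frac mn}+3\sqrt{\frac{\log(1/\delta)}{2n}}.$$

2. *Suppose instead that every group is observed and that, given the labels $(S_i,A_i)_i$, the scores within each cell are i.i.d. with cdf $F_{j,s}$. Put $\gamma=\max_s|\widehat\alpha_s-\alpha_s|+\max_{j,s}|\widehat\pi_{j|s}-\pi_{j|s}|$. Then*
$$\mathbb E[D_n\mid\text{labels}]\le\frac1{2\sqrt{n_{\min}}}+\Big(d+\frac m2\Big)\gamma.$$

The proof is in Appendix A. The source's own proof uses $\gamma=O_{\mathbb P}(n_{\min}^{-1/2})$ with $d$ and $m$ fixed. Under that condition, part 2 and (7) again give its rate, without the logarithm.

**Role of the assumptions.** Boundedness makes the cost Lipschitz and turns a uniform cdf error into an area. Independence enters only through $D_n$. Atoms, ties and gaps in the support need no separate treatment, and neither do the extreme grid levels.

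## 4 The local–global decomposition

### 4.1 ANOVA-style identity

Let $p=2$. In this subsection, finite second moments suffice. Define the barycenter quantile functions

$$Q_s^*=\sum_j\pi_{j|s}Q_{j,s},\qquad Q^{\times*}=\sum_s\alpha_sQ_s.$$

Let $\xi$ be uniform on $(0,1)$ and independent of $S$, and put

$$X=Q_S(\xi)-Q_S^*(\xi),\qquad Y=Q_S^*(\xi)-Q^{\times*}(\xi).$$

The source's diagnostic terms are $V_{\rm mix}=\mathbb EX^2$, $V_{\rm bar}=\mathbb EY^2$ and $R=2\,\mathbb EXY$.

**Theorem 4.1 (The source's decomposition).** *We have $G_2=V_{\rm mix}+V_{\rm bar}+R$ and $|R|\le2\sqrt{V_{\rm mix}V_{\rm bar}}$.*

*Proof.* The polynomial $\mathbb E(X+tY)^2=V_{\rm mix}+Rt+V_{\rm bar}t^2$ equals $G_2$ at $t=1$, because the weighted mean minimizes the squared cost. It is nonnegative on $\mathbb R$, so $R^2\le4V_{\rm mix}V_{\rm bar}$. □

This condenses the source's expansion and Cauchy–Schwarz argument by working in one probability space. We claim no new idea here.

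### 4.2 Estimating the decomposition

Return to scores in $[0,1]$. Let $\widehat Q_s^\times$ and $\widehat Q_s^*$ be the step functions equal to $\widehat q^\times_{s,\ell}$ and $\sum_j\widehat\pi_{j|s}\widehat q_{j,s,\ell}$ on $(\frac{\ell-1}k,\frac\ell k)$. Put $\widehat Q^{\times*}=\sum_s\widehat\alpha_s\widehat Q_s^\times$. The source's estimates $\widehat V_{\rm mix}$, $\widehat V_{\rm bar}$ and $\widehat R$ result from substituting $(\widehat\alpha_s,\widehat Q_s^\times,\widehat Q_s^*,\widehat Q^{\times*})$ for $(\alpha_s,Q_s,Q_s^*,Q^{\times*})$. By the same expansion, they sum to $\widehat G_{k,2}$.

**Proposition 4.2 (Error of the diagnostics).** *If the triples $(Z_i,S_i,A_i)$ are i.i.d., then each of $\mathbb E|\widehat V_{\rm mix}-V_{\rm mix}|$, $\mathbb E|\widehat V_{\rm bar}-V_{\rm bar}|$ and $\mathbb E|\widehat R-R|$ is at most*

$$\frac8k+10\sqrt{\frac{dm}n}.$$

The proof is in Appendix B. The number of silos enters this bound because the diagnostics depend on the individual cell laws.

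## 5 Discussion and limitations

**Disparities versus individual quantiles.** Our bounds concern integrated quantities. They do not give the accuracy of each transmitted quantile, which is the subject of the source's auxiliary Proposition 3.4. That statement needs regularity, but the audit guarantee does not need that statement.

**Theoretical scope.** Unbounded scores would require a tail condition. The example in Section 3.2 concerns worst-case data, and smooth laws may allow a smaller discretization error. The bounds are additive, so they say little about relative error when the disparity is close to zero.

**Conclusion.** The federated audit differs from the pooled audit by at most two roundings of a cdf. Together with the stability of the disparities in area, this fact yields the source's guarantee for all bounded scores.

## Broader Impact Statement

The results let an auditor choose $k$ for a prescribed sketching error before seeing any data. The bound remains valid when cells are very small, but releasing quantiles from such cells can disclose individual scores. Nothing proved here provides privacy or shows that demographic parity is the right criterion for a given application.

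## References

P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

Anonymous. Federated measurement of demographic disparities from quantile sketches. Manuscript under review, n.d. All numbered references to the source are to this manuscript.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259), 2019.

A. Charpentier, A. Fernandes Machado, O. Côté, and F. Hu. Federated measurement of demographic disparities from quantile sketches. arXiv:2602.18870, 2026.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. In *Advances in Neural Information Processing Systems*, 33, 2020.

M. B. Greenwald and S. Khanna. Power-conserving computation of order-statistics over sensor networks. In *Proceedings of PODS*, pp. 275–285, 2004.

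R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang, and S. Chiappa. Wasserstein fair classification. arXiv:1907.12059, 2019.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18(4):784–786, 1974.

H. Wen, O. Simeone, and H. Xing. Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198, 2026.

C. Xu and A. Berger. Best finite constrained approximations of one-dimensional probabilities. *Journal of Approximation Theory*, 244:1–36, 2019.

## A Proofs of the other sampling guarantees

*Proof of Proposition 3.3.* **High probability.** We use the bounded-differences inequality (McDiarmid, 1989). It states that if a function $f$ of $n$ independent variables changes by at most $b$ when any one variable is replaced, then $\mathbb P(f-\mathbb Ef\ge t)\le\exp(-2t^2/(nb^2))$ for $t>0$.

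Replacing one pair $(Z_i,S_i)$ removes one term from the sums (8) and inserts one term. Each has norm at most $1/n$, including the prefactor. Thus $e_n$ changes by at most $2/n$, while $\tau_n$ changes by at most $1/n$. Apply the inequality to $D_n$ with $b=3/n$, and use (9).

**Prescribed counts.** Write

$$\widehat F_s-F_s=\sum_j\widehat\pi_{j|s}(\widehat F_{j,s}-F_{j,s})+\sum_j(\widehat\pi_{j|s}-\pi_{j|s})F_{j,s}.$$

Given the labels, $\widehat F_{j,s}(x)$ has mean $F_{j,s}(x)$ and variance at most $1/(4n_{\min})$. The first sum therefore has conditional expected norm at most $1/(2\sqrt{n_{\min}})$. The second has norm at most $d\gamma$. Average with weights $\widehat\alpha_s$ and add $\tau_n\le m\gamma/2$. □

## B Proof for the diagnostic terms

*Proof of Proposition 4.2.* Put $\rho=\sqrt{dm/n}$ and

$$e_\times=\sum_s\widehat\alpha_s\|\widehat Q_s^\times-Q_s\|,\qquad e_*=\sum_s\widehat\alpha_s\|\widehat Q_s^*-Q_s^*\|.$$

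**Mixtures.** The function $\widehat Q_s^\times$ is the quantile function of $r\circ\widehat F_s^\times$. By (3) and (6), $e_\times\le1/k+e_n$. Hence (9) gives $\mathbb Ee_\times\le1/k+\rho/2$ and $\mathbb E\tau_n\le\rho/2$.

**Within-group barycenters.** Let $\widehat Q_{j,s,k}$ be the quantile function of $r\circ\widehat F_{j,s}$. Then

$$\widehat\alpha_s(\widehat Q_s^*-Q_s^*)=\sum_j\frac{n_{j,s}}n(\widehat Q_{j,s,k}-Q_{j,s})+\frac1n\sum_{i:S_i=s}(Q_{A_i,s}-Q_s^*).$$

By (3), the norms of the first terms sum over $s$ to at most

$$\frac1{2k}+\sum_{j,s}\frac{n_{j,s}}n\|\widehat F_{j,s}-F_{j,s}\|.$$

This has expectation at most $1/(2k)+\rho/2$, by (9) with cells in place of groups.

At each $u$, the second term is the mean of the $n$ independent variables $\mathbf 1\{S_i=s\}(Q_{A_i,s}(u)-Q_s^*(u))$. They are centered, by the definition of $Q_s^*$. Their variance is at most $\alpha_s/4$, since $Q_{j,s}(u)\in[0,1]$. As in (9), the expected norms sum over $s$ to at most $\frac12\sqrt{m/n}$. Therefore $\mathbb Ee_*\le1/(2k)+\rho$.

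**Quadratic terms.** By (4), $\|\widehat Q^{\times*}-Q^{\times*}\|\le e_\times+\tau_n$. Since $t^2$ is $2$-Lipschitz on $[-1,1]$, changing first the functions and then the weights gives

$$|\widehat V_{\rm mix}-V_{\rm mix}|\le2(e_\times+e_*)+\tau_n,\qquad|\widehat V_{\rm bar}-V_{\rm bar}|\le2(e_*+e_\times+\tau_n)+\tau_n.$$

Lemma 2.1 and (3) give $|\widehat G_{k,2}-G_2|\le2(e_\times+\tau_n)$. By Theorem 4.1 and its empirical version, $|\widehat R-R|$ is at most the sum of these three bounds, namely $6e_\times+4e_*+6\tau_n$. This sum dominates all three diagnostic errors, and its expectation is at most $8/k+10\rho$. □
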